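# A short proof of Ryabko's theorem comparing the Lempel-Ziv test with tests of fixed block length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomness tests based on data compression are considered, and a short proof is given of a theorem of Ryabko: a Martin-Löf random sequence with certain long pieces duplicated is rejected by the LZ77 test, but accepted by the tests based on the Krichevsky and twice-universal codes with any fixed block length. The proof replaces the analysis of these two codes by a colouring of the blocks, so it applies to every prefix code of fixed block length. For each such code, the sequences accepted by its test and rejected by the LZ77 test form a set of Hausdorff dimension 1.

**keywords:** randomness testing, Martin-Löf randomness, Lempel-Ziv code, Kraft inequality, Hausdorff dimension.

## I. Introduction

A data compressor can serve as a test for a random number generator: the generator is rejected if its output is shortened too much. To decide which compressors belong in a test battery, one needs a way to compare them. Ryabko [1] proposed measuring the Hausdorff dimension of the set of sequences that one test accepts and another rejects.

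The main result of [1] is Theorem 2, with the comment that follows it. Long pieces of a random sequence are duplicated, as in the earlier paper [2]. The LZ77 test rejects the result, while the Krichevsky and twice-universal tests accept it. Such sequences give dimension 1/2, and partial duplication brings the dimension arbitrarily close to 1.

Related separations are known for compression ratios. Lathrop and Strauss [3] found a normal sequence that LZ78 compresses. Albert, Mayordomo, Moser and Perifel [4] repeated pieces of incompressible words to separate LZ78 from pushdown compressors. Becher, Carton and Heiber [5] report an argument of Shen that certain sequences with widely spaced repeated letters are almost surely normal.

The argument in [1] also works with compression ratios. It quotes the asymptotics of universal codes, a worst-case bound for LZ77 and a result on the dimension of the set of random sequences. Completing that route takes two further arguments. A ratio of $1+o(1)$ does not yet bound the test statistic by a constant, and a compression ratio by itself bounds dimension only from above.

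Our aim is a complete proof that needs less. The main observation is that the blocks of the duplicated sequence can be coloured with finitely many colours so that each colour carries independent fair bits. The statistic is a sum over the colours, and the Kraft inequality bounds each summand. No entropy, word frequencies or redundancy estimates are needed. The LZ77 bound and the dimension bound are then obtained by direct counting. Besides the Kraft inequality, the only quoted fact is the equivalence of the two standard definitions of a random sequence.

The tools are classical. Splitting a sum into independent classes is the method of Hoeffding [6] and Janson [7]. Inequality (4) below is a coding form of Ville's inequality [8]. Counting distinct phrases goes back to Lempel and Ziv [9], and Claim 3 is an instance of the mass distribution principle [10].

Part II gives the definitions, Part III treats block tests, and Part IV treats LZ77 and completes the proof. Part V is a short conclusion. The Appendix recalls some standard notions and discusses the other theorem of [1], which the main proof does not use.

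## II. Definitions and preliminaries

*Tests and their comparison.* All words are binary, $|w|$ is the length of $w$, and logarithms are to base 2. A code $f$ defines a test $T_f$ with statistic

$$\tau_f(w)=|w|-|f(w)|.$$

An infinite sequence is *random for* $T_f$ if $\tau_f$ is bounded above on its prefixes. Let $R_T$ be the set of sequences random for a test $T$. Following [1], we write $T\preceq T'$ if $\dim(R_T\setminus R_{T'})>0$. Here $\dim S$ is the Hausdorff dimension of the set of numbers $\sigma(y)=0.y_1y_2\ldots$ with $y\in S$.

*Random sequences.* A sequence $x$ is *random* if $n-K(x_1\ldots x_n)$ is bounded above, where $K$ is prefix Kolmogorov complexity. Let $P$ be the fair-coin measure. By Schnorr's theorem [11, Chapter 6], this definition is equivalent to Martin-Löf's:

> $x\notin\bigcap_{c\ge1}U_c$ whenever the sets $U_c$ are uniformly effectively open and $P(U_c)\le 2^{-c}$.

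"Uniformly effectively open" means that an algorithm, given $c$, enumerates words whose infinite extensions make up $U_c$. There are countably many such families, so the random sequences have probability 1.

*Block tests.* The Kraft inequality states that $\sum_{v\in V}2^{-|v|}\le1$ for every prefix-free set $V$. Fix $t\ge1$ and a prefix code $\phi$ on $\{0,1\}^t$. Extend $\phi$ by concatenation to words made of $t$-letter blocks, so that

$$\tau_\phi(B_1\ldots B_r)=\tau_\phi(B_1)+\dots+\tau_\phi(B_r).\tag{1}$$

We call $T_\phi$ a *block test*. As in [1], it is applied to prefixes made of whole blocks. (An incomplete last block, however encoded, would add less than $t$ to the statistic.) The Krichevsky test $T^t_{K_m}$ and the twice-universal test $T^t_R$ are block tests, see Appendix B. The main proof uses nothing else about them.

*Sequences with repetitions.* Cut $x$ into consecutive pieces $u_0,u_1,\ldots$ of lengths $|u_k|=2^{2^{k+1}}-2^{2^k}$. For a rational $\gamma\in(0,1]$, let $v_k$ consist of the first $\lfloor\gamma|u_k|\rfloor$ letters of $u_k$, and put

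$$y^\gamma(x)=u_0v_0\,u_1v_1\,u_2v_2\ldots\tag{2}$$

For $\gamma=1$ this is the sequence $y(x)=u_0u_0u_1u_1\ldots$ of [1], [2]. The use of partial copies is also taken from [1].

## III. Behaviour of block tests on sequences with repetitions

**Claim 1.** *If $x$ is random and $\gamma\in(0,1]$ is rational, then $y^\gamma(x)$ is random for every block test $T_\phi$.*

*Proof.* The plan is to split the sum (1) into $t+1$ sums, none of which involves any letter of $x$ twice.

Each position of $y^\gamma(x)$ holds a letter $x_i$. The index $i$ is computable from the position and does not depend on $x$. An index is used at most twice, and two uses of an index from $u_k$ are $|u_k|$ positions apart. Since $|u_k|\to\infty$, only finitely many $t$-letter blocks contain a repeated index. Set these blocks aside.

Every remaining block shares an index with at most $t$ other blocks. Going from left to right, give each block the least colour in $\{0,\ldots,t\}$ not yet given to a block with which it shares an index. This colouring is computable and does not depend on $x$.

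Fix a colour, and let $B_1,B_2,\ldots$ be the finite or infinite list of its blocks. No index occurs twice among them, so under $P$ they are independent and uniformly distributed. For an integer $c\ge1$ put

$$U_c=\{x:\ \tau_\phi(B_1\ldots B_r)\ge c\ \text{ for some } r\}.\tag{3}$$

These sets are uniformly effectively open, because $\phi$ is a finite table.

Let $W$ be the set of words of whole blocks on which $\tau_\phi$ reaches or exceeds $c$ for the first time at the last block. Then $W$ is prefix-free. Since $\phi$ is a prefix code, the codewords $\phi(w)$, $w\in W$, are distinct and also form a prefix-free set. The Kraft inequality gives

$$P(U_c)\le\sum_{w\in W}2^{-|w|}\le2^{-c}\sum_{w\in W}2^{-|\phi(w)|}\le2^{-c}.\tag{4}$$

Hence a random $x$ lies outside some $U_c$, that is, the contribution of this colour to (1) is bounded above. There are $t+1$ colours and finitely many blocks set aside, so the whole statistic is bounded above. ∎

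## IV. Comparison with the test based on the Lempel-Ziv code

We use the same version of LZ77 as [1], namely that of [12]. A word is parsed from left to right. Each phrase is the longest prefix of the unread part that occurs in the part already parsed, or a single letter if that letter is new. A copied phrase is encoded by the position of an earlier occurrence and by its length, and a new letter costs $O(1)$ bits.

An integer $j\ge 1$ is written with $\log j+2\log\log(j+1)+O(1)$ bits. Thus, in a word of length $n$, a phrase of length $l$ costs at most

$$\log n+\log l+O(\log\log n)\tag{5}$$

bits, which is always $O(\log n)$. Denote the code by $LZ$ and its test by $T_{LZ}$.

**Claim 2.** *If $v$ is a subword of $s$ and $n=|sv|$, then $|LZ(sv)|\le|s|+o(n)$, uniformly in $s$ and $v$ as $n\to\infty$.*

*Proof.* A phrase that starts inside $v$ runs to the end of the word. So all phrases lie in $s$, except at most two, which cost $O(\log n)$. Put $L=\log n-2\log\log n$, and call a phrase *short* if its length is less than $L$.

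Extend each phrase but the last by the letter that follows it. By the parsing rule, an extended phrase does not occur in the text parsed before it. But that text contains all earlier extended phrases except the immediately preceding one. Hence each word appears as an extended phrase at most twice. There are therefore $O(2^L)=O(n/\log^2n)$ short phrases, and their total cost is $o(n)$.

For a phrase of length $l\ge L$ we have $\log\log n=O(\log l)$, and so $\log n\le l+O(\log l)$. By (5), its cost is at most $l+O(\log l)$. This is $l(1+o(1))$ uniformly, since $l\ge L\to\infty$. The phrases lying in $s$ have total length at most $|s|$, and the claim follows. ∎

Apply Claim 2 to the prefix of (2) that ends with $v=v_k$. Its length is at most $2(|u_0|+\dots+|u_k|)\le4|u_k|$. So for every $x$,

$$\tau_{LZ}(u_0v_0\ldots u_kv_k)\ge\lfloor\gamma|u_k|\rfloor-o(|u_k|)\to\infty.\tag{6}$$

It remains to estimate the size of the set $Y_\gamma=\{y^\gamma(x): x\text{ is random}\}$.

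**Claim 3.** *$\dim Y_\gamma\ge a$, where $a=1/(1+\gamma)$.*

*Proof.* The first $n$ letters of $y^\gamma(x)$ consist of $x_1,\ldots,x_j$ and at most $\gamma j$ copies, where $j$ does not depend on $x$. Thus $j\ge an$, and any given $n$-letter prefix has probability at most $2^{-an}$.

Let $I$ be an interval of length $d$, with $2^{-n-1}\le d<2^{-n}$. It meets at most two closed dyadic intervals of length $2^{-n}$, so

$$P\{x:\sigma(y^\gamma(x))\in I\}\le2\cdot2^{-an}\le4d^a.$$

The random sequences have probability 1. Hence every cover of $\sigma(Y_\gamma)$ by intervals of lengths $d_i\in(0,1)$ satisfies $\sum_i d_i^a\ge1/4$. ∎

By Claim 1 and (6), $Y_\gamma\subset R_T\setminus R_{T_{LZ}}$ for every block test $T$ and every rational $\gamma\in(0,1]$. The set on the right does not depend on $\gamma$. Taking $\gamma=1$, and then letting $\gamma\to0$ in Claim 3, we have proved the following.

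**Theorem.** *Let $T$ be any block test, for example $T^t_{K_m}$ or $T^t_R$ with any fixed $m\ge0$ and $t\ge1$. For every random $x$, the sequence $y(x)$ is random for $T$ and non-random for $T_{LZ}$. Furthermore,*

$$\dim(R_T\setminus R_{T_{LZ}})=1,$$

*and in particular $T\preceq T_{LZ}$.*

**Comment.** This contains Theorem 2 of [1] and the comment after it. The sets $Y_\gamma$ do not depend on $T$, so the dimension is still 1 if $R_T$ is replaced by its intersection over all block tests.

## V. Conclusion

The proof shows why the Krichevsky and twice-universal tests miss the repetitions in (2): the code is restarted after every $t$ letters. A better code inside the blocks does not help, even if that code is LZ77 itself, and neither does a finite battery of block tests. The theorem therefore supports the recommendation of [1] to include a dictionary compressor in a battery, provided the compressor is run on the whole sample.

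## VI. Appendix

### A. Hausdorff dimension

For $A\subset[0,1]$, $\dim A$ is the infimum of the numbers $a>0$ for which $A$ has countable covers by intervals of lengths $d_i>0$ with $\sum_i d_i^a$ arbitrarily small.

### B. The Krichevsky and twice-universal codes

The distribution $K_m^t$ on $\{0,1\}^t$ gives probability $1/2$ to each of the first $m$ letters. After that, the letter $z$ has conditional probability

$$\frac{n_z+1/2}{n_0+n_1+1},\tag{7}$$

where $n_z$ counts the earlier occasions in the block on which the current $m$-letter context was followed by $z$. Put $R^t=\sum_{m\ge0}\beta_mK_m^t$, where the weights $\beta_m>0$ are fixed and sum to 1.

The tests $T^t_{K_m}$ and $T^t_R$ of [1] are the block tests of prefix codes $\kappa_m^t$ and $\rho^t$ with codeword lengths $\lceil-\log K_m^t\rceil$ and $\lceil-\log R^t\rceil$.

### C. Tests with different memories

Theorem 1 of [1] compares $T^t_{K_m}$ with $T^t_{K_{m+1}}$ and $T^t_R$, and asserts dimension 1 in the first comparison. Part (i) below shows that this value cannot be attained for a fixed $t$. Part (ii) shows that it is approached as $t$ grows.

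**Claim 4.** *(i) The sequences non-random for a given block test form a set of dimension less than 1.*

*(ii) For every $m\ge0$ and $\varepsilon>0$, and all sufficiently large $t$, the sequences random for $T^t_{K_m}$ but non-random for both $T^t_{K_{m+1}}$ and $T^t_R$ form a set of dimension at least $1-\varepsilon$.*

*Proof.* (i) If all codewords have length $t$, nothing is rejected. Otherwise, the inequality of arithmetic and geometric means and the Kraft inequality give

$$\theta=\sum_{B\in\{0,1\}^t}2^{-(t+|\phi(B)|)/2}<1.$$

The corresponding sum over words of $r$ blocks equals $\theta^r$. A word with $\tau_\phi\ge0$ contributes at least $2^{-rt}$ to it, so there are at most $(2^t\theta)^r$ such words. For any $r_0$, their dyadic intervals with $r\ge r_0$ cover the rejected set. Choose $a\in(0,1)$ with $2^{(1-a)t}\theta<1$. The $a$-th powers of the lengths then sum to at most $\sum_{r\ge r_0}(2^{(1-a)t}\theta)^r$, which tends to 0. So the dimension is at most $a$.

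(ii) Take a periodic sequence in which each $(m+1)$-letter word occurs exactly once per period (a de Bruijn cycle), and let $w$ be its first $t$ letters. In $w$, each $m$-letter context is followed alternately by 0 and 1. So every factor (7) is at most $1/2$, and $|\kappa_m^t(w)|\ge t$. On the other hand, each $(m+1)$-letter context is always followed by the same letter.

We use the Krichevsky–Trofimov bound [13, Lemma 1]: if a context is followed in total by $i$ zeros and $j$ ones, with $n=i+j\ge1$, then the product of its factors (7) is at least $(i/n)^i(j/n)^j/(2\sqrt n)$. The numerator is at least $2^{-n}$, and equals 1 if $ij=0$. For fixed $m$ this gives

$$|\kappa^t_{m+1}(w)|=O(\log t),\qquad|\kappa^t_{m+1}(B)|\le t+O(\log t)\ \text{ for every block }B.$$

The same bounds hold for $\rho^t$, since $R^t\ge\beta_{m+1}K^t_{m+1}$.

Choose $q\ge 1$ with $q/(q+1)\ge1-\varepsilon$, and insert $w$ after every $q$ blocks of a random $x$. The statistic of $T^t_{K_m}$ is bounded above on $x$, by (3) and (4) applied to the blocks of $x$, and the insertions do not increase it. For each of the other two tests, every group of $q+1$ blocks adds at least $t-(q+1)O(\log t)$ to the statistic. This is positive for large $t$, so both tests reject.

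Finally, the first $n$ letters of the new sequence include at least $qn/(q+1)$ letters of $x$. The proof of Claim 3 therefore gives dimension at least $q/(q+1)$. ∎
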